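\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpartir}

\newcommand{\code}[1]{\mathtt{#1}}
\newcommand{\letin}[1]{\code{let}\ #1\ \code{in}\ }
\newcommand{\ite}[3]{\code{if}\ #1\ \code{then}\ #2\ \code{else}\ #3}
\newcommand{\fix}[1]{\code{fix}(#1)}
\newcommand{\assert}[1]{\mathbf{assert}(#1)}
\newcommand{\true}{\code{true}}
\newcommand{\false}{\code{false}}
\newcommand{\error}{\code{error}}
\newcommand{\Int}{\code{int}}
\newcommand{\Bool}{\code{bool}}
\newcommand{\tensor}{\code{tensor}}
\newcommand{\self}{\mathit{self}}
\newcommand{\ty}{\mathit{ty}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\G}{\Gamma;\varphi}
\newcommand{\p}{\vdash}
\newcommand{\step}{\longrightarrow}
\newcommand{\pr}{\sqsubseteq}
\newcommand{\rn}[1]{\textsc{(#1)}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Corrected Gradual Guarantee for Tensor Shape Checking}
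\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Corrected Gradual Guarantee}
\institute{}
\maketitle

\begin{abstract}
Hattori, Kobayashi and Sato check tensor shapes with a refinement type system that inserts run-time assertions. Their main theorem is the gradual guarantee for this system. We give a shorter, self-contained proof. The precision relation between two translated programs can be written as one first-order formula, after which simulating a step amounts to instantiating a quantifier or applying modus ponens. We obtain every clause of the static and dynamic guarantees under the original two assumptions on primitives, which may be higher-order.
The published statement needs two corrections, both drawn from the original appendix. Casts must be present at annotated expressions, at branches, and at the bodies of \texttt{let} and \texttt{fix}; and the result of an argument cast must be annotated as equal to the argument. Counterexamples show that the statement fails if either correction is left out.
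\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsubsection*{The Gradual Guarantee and Its Difficulties.}

The gradual guarantee~\cite{siek15} says that weakening the type annotations of a program introduces neither type errors nor run-time failures. Hattori, Kobayashi and Sato~\cite[Theorems 2 and 3]{hks} state it for the calculus behind their shape checker \textsc{GraTen}, in which shapes are described by refinement types and unproved requirements become assertions.

The difficulty is that weaker annotations can produce \emph{stronger} assertions. Suppose that $g$ expects a tensor of shape $[10]$, and compare
\[
  \lambda x{:}\{x:\tensor\mid x.\code{shape}=[10]\}.\,g\,x
  \qquad\text{with}\qquad
  \lambda x{:}\tensor.\,g\,x .
\]
The first call may be guarded by $\assert{\true}$, whereas the second needs $\assert{x.\code{shape}=[10]}$. The second assertion is harmless only because the annotation in the first program is true at run time.

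The original proof handles this with a precision judgment indexed by environments and logical contexts. It uses eight lemmas about precision on top of six for type safety. Among them are two simulations, one in each direction, both of which invert typing derivations.

\subsubsection*{Overview of Our Proof.}

We keep the usual plan of translating both programs and comparing their runs, and shorten it by three observations.

\paragraph{Precision Is a Formula.}
The precision judgment between translated programs $N$ and $N'$ expresses the validity of a verification condition $V(N,N')$. For the example above it is, up to redundant quantifiers,
\[
  \forall x.\ x.\code{shape}=[10]\Rightarrow(\true\Rightarrow x.\code{shape}=[10]).
\]
Calling the function instantiates the quantifier, and passing the assertion is modus ponens. The simulation therefore involves no environments and no typing derivations.

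\paragraph{The Derivation Can Be Reused.}
A cast is rejected only when a conjunction of predicates is unsatisfiable, and weakening the predicates cannot cause that. The less precise program is thus translated by the same tree of rules. As the theorem asks for just one translation, we let every cast assert its whole target predicate.

\paragraph{One Direction Suffices.}
Reduction is deterministic and translated programs never get stuck. Following the run of the more precise program therefore settles all clauses of the guarantee.

\subsubsection*{The Statement Proved.}

For the rules displayed in \cite[Figures 11 and 12]{hks}, both guarantees are false (Section~\ref{sec:discussion}). The proofs in \cite[Appendix B]{hks} depart from those rules, and we adopt two of their departures.
\begin{description}
\item[(C1)] The derivation has a cast at each annotated expression, at each branch, and at each body of a \texttt{let} or \texttt{fix}. The proof of \cite[Lemma 5]{hks} assumes this form. We also allow casts anywhere else.
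\item[(C2)] The variable that receives the result of casting an argument $x$ of base type is annotated as being equal to $x$. The proof of \cite[Lemma 6]{hks} gives it this type, and the displayed application rule identifies the two by reusing the name $x$. Reduction ignores these annotations.
\end{description}
The operational semantics, the target type system, the precision relations, the two assumptions on primitives, and the conclusions are those of~\cite{hks}.

In summary, we give (i) a compact proof of type safety, so that no lemma of~\cite{hks} is needed (Section~\ref{sec:typing} and Appendix~\ref{sec:proofs}); (ii) a proof of the gradual guarantee under (C1) and (C2) from one proposition and two lemmas (Section~\ref{sec:gradual}); and (iii) counterexamples to the uncorrected statement (Section~\ref{sec:discussion}).

\section{The Language and Its Refinement Types}
\label{sec:typing}

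This section recalls the calculus of~\cite{hks}, with (C2) built in, and states type safety in the form that we need.

\subsection{Source Language}

Terms, types and environments are as follows, where $c$ ranges over constants and $B$ over base types such as $\Bool$, $\Int$ and $\tensor$.
\begin{align*}
M &::= c\mid x\mid\lambda x{:}\tau.M\mid M\,x\mid(M:\tau)\mid\letin{x=M_1}M_2\\
  &\quad\mid\ \fix{f{:}(x{:}\sigma\to\tau),x,M}\mid\ite{x}{M_1}{M_2}\\
\rho,\sigma,\tau &::= \{x:B\mid\psi\}\mid x{:}\sigma\to\tau
\qquad\qquad \Gamma::=\varnothing\mid\Gamma,x:\tau
\end{align*}
Predicates $\varphi,\psi$ are formulas about base values, and include boolean variables, equalities and the propositional connectives. The particular operations on shapes play no role. We write $B$ for $\{x:B\mid\true\}$.

We follow the usual conventions, on which~\cite{hks} also relies. Terms are simply typed once predicates are erased, predicates mention only base-typed variables in scope, and bound variables are renamed apart. A closed predicate is identified with its truth value. The closed values of a base type $B$, lists included, are constants $k$ with $\ty(k)=\{x:B\mid x=k\}$. Every other constant $c$ has a closed function type $\ty(c)$.

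The following notation treats the two kinds of type uniformly.
\[
\begin{array}{c|c|c}
 & \sigma=\{x:B\mid\psi\} & \ \sigma\text{ a function type}\\ \hline
\sigma(v) & [v/x]\psi & \true\\
\self(\sigma,y)\ & \{x:B\mid\psi\land x=y\} & \sigma\\
\forall y{:}\sigma.\,F & \ \forall y{:}B.\ (\sigma(y)\Rightarrow F)\ & F
\end{array}
\]
Let $\Phi(\Gamma)$ be the conjunction of $\sigma(x)$ over all $x:\sigma$ in $\Gamma$. We write $\G\vDash F$ when $\Phi(\Gamma)\land\varphi\Rightarrow F$ is valid. The meet $\sigma\sqcap\tau$ conjoins the corresponding predicates of two types with the same underlying simple type.

\subsection{Target Language}

Values, cast terms (also written $C,K,L,R$) and evaluation contexts are
\begin{align*}
u,v &::= c\mid x\mid\lambda x^\tau.N\mid\fix{f^\tau,x,N}\\
N &::= v\mid N\,v\mid\letin{x^\tau=N_1}N_2\mid\ite{v}{N_1}{N_2}\mid\assert{\psi};N\\
E &::= \square\mid E\,v\mid\letin{x^\tau=E}N .
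\end{align*}
The following reductions apply in any context $E$. The partial function $\ev$ interprets the primitives.
\begin{align*}
(\lambda x^\sigma.L)\,v &\step [v/x]L\\
\letin{x^\sigma=v}L &\step [v/x]L\\
u\,v &\step [v/x][u/f]L \quad\text{for } u=\fix{f^{x:\sigma\to\tau},x,L}\\
c\,v &\step \ev(c,v)\\
\ite{\true}{L_1}{L_2} &\step L_1\\
\ite{\false}{L_1}{L_2} &\step L_2\\
\assert{\true};L &\step L
\end{align*}
In addition, $E[\assert{\false};L]\step\error$, where $\error$ is not a term. Reduction is deterministic, and $N\Uparrow$ means that the run of $N$ is infinite.

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule[CT-Con]{ }{\G\p c:\ty(c)}\and
\inferrule[CT-VF]{\Gamma(x)=y{:}\sigma\to\tau}{\G\p x:\Gamma(x)}\and
\inferrule[CT-VB]{\Gamma(x)=\{y:B\mid\psi\}}{\G\p x:\{y:B\mid y=x\}}\and
\inferrule[CT-Lam]{\Gamma,x:\sigma;\varphi\p N:\tau}{\G\p\lambda x^\sigma.N:x{:}\sigma\to\tau}\and
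\inferrule[CT-Fix]{\rho=x{:}\sigma\to\tau\\ \Gamma,f:\rho,x:\sigma;\varphi\p N:\tau}{\G\p\fix{f^\rho,x,N}:\rho}\and
\inferrule[CT-App]{\G\p N:x{:}\sigma\to\tau\\ \G\p v:\sigma}{\G\p N\,v:[v/x]\tau}\and
\inferrule[CT-Let]{\G\p K:\sigma\\ \Gamma,x:\sigma;\varphi\p L:\tau}{\G\p\letin{x^\sigma=K}L:\tau}\and
\inferrule[CT-If]{\G\p v:\{x:\Bool\mid\psi\}\\ \G\land v\p K:\tau\\ \G\land\lnot v\p L:\tau}{\G\p\ite{v}{K}{L}:\tau}\and
\inferrule[CT-Ass]{\G\land\psi\p N:\tau}{\G\p\assert{\psi};N:\tau}\and
\inferrule[CT-Sub]{\G\p N:\sigma\\ \G\p\sigma<:\tau}{\G\p N:\tau}\and
\inferrule[Sub-Base]{\Gamma,x:B;\varphi\vDash\psi_1\Rightarrow\psi_2}{\G\p\{x:B\mid\psi_1\}<:\{x:B\mid\psi_2\}}\and
\inferrule[Sub-Fun]{\G\p\tau_3<:\tau_1\\ \Gamma,x:\tau_3;\varphi\p\tau_2<:\tau_4}{\G\p x{:}\tau_1\to\tau_2<:x{:}\tau_3\to\tau_4}
\end{mathpar}
\caption{Typing and subtyping for cast terms. In \rn{CT-Let}, $x$ is not free in $\tau$.}
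\label{fig:target}
\end{figure}

Figure~\ref{fig:target} gives the typing rules for cast terms. In all judgments we omit the context $\varnothing;\true$.

\subsection{Typing Rules}

\subsubsection{Inserting Assertions.}

Figure~\ref{fig:source} defines the translation $\G\p M\leadsto N:\tau$ and the generation of casts $\G\p\sigma\lesssim\tau\leadsto C$. Correction (C2) consists of the two occurrences of $\self$. Its effect in \rn{Cast-Fun} is that the binders around $C_2$ entail the context in which $C_2$ was generated:
\begin{equation}\label{eq:self}
\Gamma,\,x:\tau_3,\,y:\self(\tau_1,x);\,\varphi\ \vDash\ (\tau_1\sqcap\tau_3)(x).
\end{equation}
Correction (C1) is the following condition.

\begin{definition}
A derivation is \emph{explicit} if each premise marked $\star$ in it is derived with \rn{CI-Sub} as the last rule.
\end{definition}

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule[CI-Const]{ }{\G\p c\leadsto c:\ty(c)}\and
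\inferrule[CI-Var-Fun]{\Gamma(x)=y{:}\sigma\to\tau}{\G\p x\leadsto x:\Gamma(x)}\and
\inferrule[CI-Var-Base]{\Gamma(x)=\{y:B\mid\psi\}}{\G\p x\leadsto x:\{y:B\mid y=x\}}\and
\inferrule[CI-Lam]{\Gamma,x:\sigma;\varphi\p M\leadsto N:\tau}{\G\p\lambda x{:}\sigma.M\leadsto\lambda x^\sigma.N:x{:}\sigma\to\tau}\and
\inferrule[CI-Annot]{\star\ \G\p M\leadsto N:\tau}{\G\p(M:\tau)\leadsto N:\tau}\and
\inferrule[CI-App]{\G\p M\leadsto N:y{:}\sigma\to\tau\\ \G\p\Gamma(x)\lesssim\sigma\leadsto C}{\G\p M\,x\leadsto(\letin{y^{\self(\sigma,x)}=C\,x}N\,y):[x/y]\tau}\and
\inferrule[CI-Fix]{\rho=x{:}\sigma\to\tau\\ \star\ \Gamma,f:\rho,x:\sigma;\varphi\p M\leadsto N:\tau}{\G\p\fix{f{:}\rho,x,M}\leadsto\fix{f^\rho,x,N}:\rho}\and
\inferrule[CI-Let]{\G\p M_1\leadsto N_1:\sigma\\ \star\ \Gamma,x:\sigma;\varphi\p M_2\leadsto N_2:\tau\\ x\text{ not free in }\tau}{\G\p(\letin{x=M_1}M_2)\leadsto(\letin{x^\sigma=N_1}N_2):\tau}\and
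\inferrule[CI-If]{\Gamma(x)=\{y:\Bool\mid\psi\}\\ \star\ \G\land x\p M_1\leadsto N_1:\tau\\ \star\ \G\land\lnot x\p M_2\leadsto N_2:\tau}{\G\p\ite{x}{M_1}{M_2}\leadsto\ite{x}{N_1}{N_2}:\tau}\and
\inferrule[CI-Sub]{\G\p M\leadsto N:\sigma\\ \G\p\sigma\lesssim\tau\leadsto C}{\G\p M\leadsto(\letin{x^\sigma=N}C\,x):\tau}\and
\inferrule[Cast-Base]{\Phi(\Gamma)\land\varphi\land\sigma(x)\land\tau(x)\text{ is satisfiable}\\ \Gamma,x:\sigma;\varphi\vDash\psi\Leftrightarrow\tau(x)}{\G\p\sigma\lesssim\tau\leadsto\lambda x^\sigma.\assert{\psi};x}\and
\inferrule[Cast-Fun]{\G\p\tau_3\lesssim\tau_1\leadsto C_1\\ \Gamma,x:\tau_1\sqcap\tau_3;\varphi\p\tau_2\lesssim\tau_4\leadsto C_2\\ L=(\letin{y^{\self(\tau_1,x)}=C_1\,x}\letin{z^{\tau_2}=f\,y}C_2\,z)}{\G\p x{:}\tau_1\to\tau_2\lesssim x{:}\tau_3\to\tau_4\leadsto\lambda f^{x:\tau_1\to\tau_2}.\lambda x^{\tau_3}.L}
\end{mathpar}
\caption{Assertion insertion. In \rn{Cast-Base}, $\sigma$ and $\tau$ refine the same base type. Variables introduced by the translation are fresh.}
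\label{fig:source}
\end{figure}

\subsubsection{Type Safety.}

We need to know that translated programs do not get stuck and that their annotations are true at run time.

\begin{definition}
A step is \emph{faithful} if it does not produce $\error$ and, in case it uses one of the first three reduction rules, $\sigma(v)$ is true. A closed term is \emph{safe} if every term reachable from it is a value, steps to $\error$, or takes a faithful step.
\end{definition}

The argument is the standard syntactic one~\cite{wf94}. The three lemmas below are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:struct}
Let $J$ be a typing or subtyping statement of Figure~\ref{fig:target}.
\begin{enumerate}
\item[(a)] $\G\p J$ implies $\Gamma_1;\varphi_1\p J$, provided that $\Gamma_1;\varphi_1\vDash\Phi(\Gamma)\land\varphi$, that $\Gamma_1$ declares the base variables of $\Gamma$ at the same base types, and that it agrees with $\Gamma$ on the function variables free in $J$.
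\item[(b)] If $\p v:\sigma$, then $\sigma(v)$ is true, and $x:\sigma,\G\p J$ implies $[v/x]\Gamma;[v/x]\varphi\p[v/x]J$.
\item[(c)] If $\G\vDash x=y$, then $\tau$ and $[y/x]\tau$ are subtypes of each other under $\G$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:typed}
If $\G\p\sigma\lesssim\tau\leadsto C$, then $\G\p C:w{:}\sigma\to\self(\tau,w)$ for a fresh $w$. If $\G\p M\leadsto N:\tau$, then $\G\p N:\tau$.
\end{lemma}

\begin{assumption}\label{as:type}
If $\p c\,v:\tau$, then $\ev(c,v)$ is defined and $\p\ev(c,v):\tau$.
\end{assumption}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:type}, if $\p N:\tau$, then $N$ is a value, steps to $\error$, or takes a faithful step to some $K$ with $\p K:\tau$.
\end{lemma}

\begin{theorem}[Type safety]\label{thm:safe}
Under Assumption~\ref{as:type}, if $\p M\leadsto N:\tau$ by the rules of Figure~\ref{fig:source}, then $N$ is safe.
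\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:typed}, and then Lemma~\ref{lem:step} along the run of $N$. \qed
\end{proof}

\section{Gradual Guarantee}
\label{sec:gradual}

We first turn precision into a formula and then prove the guarantee. The type system of Figure~\ref{fig:target} enters only through Theorem~\ref{thm:safe}.

\subsubsection*{Precision.}

We write $\tau\pr\tau'$ if $\tau'$ is obtained from $\tau$ by replacing each predicate $\psi$, on either side of an arrow, by some $\psi'$ such that $\psi\Rightarrow\psi'$ is valid. Likewise, $\Gamma\pr\Gamma'$ and $M\pr M'$ mean that each type $\tau$ written in $\Gamma$ or $M$ is replaced by some $\tau'$ with $\tau\pr\tau'$. Directly from the definition, $\pr$ on types is reflexive, and the following operations are monotone for it: substitution, $\sqcap$, $\self(\cdot,x)$, and forming or decomposing a function type.

\begin{figure}[t]
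\centering\small
\renewcommand{\arraystretch}{1.2}
$\begin{array}{l|c|l|l}
N & \text{condition} & \text{premises} & V(N,N')\\ \hline
c\ \text{ or }\ x & N=N' & & \true\\ \hline
\lambda x^\sigma.K & \sigma\pr\sigma' & \Gamma,x{:}\sigma;\varphi\p K\pr K' & \forall x{:}\sigma.\,V_K\\ \hline
\fix{f^\rho,x,K} & \rho\pr\rho' & \Gamma,f{:}\rho,x{:}\sigma;\varphi\p K\pr K' & \forall x{:}\sigma.\,V_K\\ \hline
K\,v & v\pr v' & \G\p K\pr K' & V_K\\ \hline
\letin{x^\sigma=K}L & & \G\p K\pr K' & V_K\land{}\\
 & & \Gamma,x{:}\sigma;\varphi\p L\pr L' & \forall x{:}\sigma.\,V_L\\ \hline
\ite{v}{K}{L} & v\pr v' & \G\land v\p K\pr K' & (v\Rightarrow V_K)\land{}\\
 & & \G\land\lnot v\p L\pr L' & (\lnot v\Rightarrow V_L)\\ \hline
\assert{\psi};K & & \G\land\psi\vDash\psi' & \psi\Rightarrow(\psi'\land V_K)\\
 & & \G\land\psi\p K\pr K' &
\end{array}$
\caption{The rules for $\G\p N\pr N'$ and the formula $V(N,N')$. In each row, $N'$ has the form of $N$ with its components primed, $V_K$ abbreviates $V(K,K')$, and $\rho=x{:}\sigma\to\tau$.}
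\label{fig:prec}
\end{figure}

The first three columns of Figure~\ref{fig:prec} are the rules of~\cite{hks} for the precision $\G\p N\pr N'$ of cast terms. We write $N\pr N'$ when the context is $\varnothing;\true$. The last column defines the formula $V(N,N')$. It is defined when $N$ and $N'$ have the same form and the conditions in the second column hold throughout. Whenever we assert $V(N,N')$, we also assert that it is defined.

\begin{proposition}\label{prop:vc}
(a) $\G\p N\pr N'$ holds if and only if $\G\vDash V(N,N')$.

\noindent
(b) If $v\pr v'$ are closed values and $V(N,N')$ is defined, then $V([v/x]N,[v'/x]N')$ is defined and equivalent to $[v/x]V(N,N')$.
\end{proposition}
\begin{proof}
Both parts are by induction on $N$. For (a), the last two columns of each row say the same thing: $\Gamma,x:\sigma;\varphi\vDash F$ means $\G\vDash\forall x{:}\sigma.F$, and $\G\land\psi\vDash F$ means $\G\vDash\psi\Rightarrow F$.

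For (b), either $v=v'$ is a base constant, or both are functions and $x$ occurs in no predicate. The two substitutions thus act identically on predicates. Every clause of $V$ commutes with them, except that $V(x,x)=\true$ becomes the true sentence $V(v,v')$. The conditions $\pr$ in the second column assert the validity of formulas (by (a), in the case of values), and an instance of a valid formula is valid. \qed
\end{proof}

\begin{lemma}[Lockstep]\label{lem:lock}
Suppose that $N\pr N'$ are closed, $N'$ is safe, and $N\step K$ is faithful. Under Assumption~\ref{as:prec} below, $N'\step K'$ for some $K'$ with $K\pr K'$.
\end{lemma}

\begin{assumption}\label{as:prec}
If $v\pr v'$ and both $\ev(c,v)$ and $\ev(c,v')$ are defined, then $\ev(c,v)\pr\ev(c,v')$.
\end{assumption}

\begin{proof}[of Lemma~\ref{lem:lock}]
Write $N=E[R]$, where $R$ is the redex. Then $N'=E'[R']$ with $E'$ and $R'$ of the same forms. The true sentence $V(N,N')$ is the conjunction of $V(R,R')$ with formulas that depend only on $E$ and $E'$. It therefore suffices to show that $R'$ contracts and that the two results are related.
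\begin{itemize}
\item If $R$ binds a value $v$ to $x:\sigma$ in a body $L$, then $v\pr v'$ and $\forall x{:}\sigma.V_L$ hold. By faithfulness $\sigma(v)$ is true, so $[v/x]V_L$ is true. Proposition~\ref{prop:vc}(b) relates the results. For $R=u\,v$ with $u$ a recursive function, we use it also for $f$, with $u\pr u'$.
\item If $R$ is a conditional, then $R'$ tests the same constant. Modus ponens gives $V$ for the selected branches.
\item If $R=\assert{\psi};L$, then $\psi$ is true. Modus ponens gives $\psi'$ and $V_L$.
\item If $R=c\,v$, then $R'=c\,v'$ with $v\pr v'$. As $N'$ is safe, $\ev(c,v')$ is defined, and Assumption~\ref{as:prec} applies. \qed
\end{itemize}
\end{proof}

\subsubsection*{Gradual Guarantee.}

It remains to translate the less precise program.

\begin{lemma}[Replay]\label{lem:replay}
Let $\Gamma\pr\Gamma'$.
\begin{enumerate}
\item[(a)] If $\G\p\sigma\lesssim\tau\leadsto C$, $\sigma\pr\sigma'$ and $\tau\pr\tau'$, then $\Gamma';\varphi\p\sigma'\lesssim\tau'\leadsto C'$ for some $C'$ with $\G\vDash V(C,C')$.
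\item[(b)] If $\G\p M\leadsto N:\tau$ has an explicit derivation and $M\pr M'$, then the same tree of rules derives $\Gamma';\varphi\p M'\leadsto N':\tau'$ for some $N'$ and $\tau'$ with $\tau\pr\tau'$ and $\G\vDash V(N,N')$. If the last rule is \rn{CI-Sub}, any $\tau'$ with $\tau\pr\tau'$ may be prescribed.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on the derivation. At each node we apply the same rule with the same logical context $\varphi$. There are three things to check.

\emph{The types fit.} The target of \rn{CI-Sub} may be any $\tau'$ with $\tau\pr\tau'$, by (a); if none is prescribed, we keep $\tau$. Every other type in a rule is computed by monotone operations from the types of constants, the environment, the annotations, and the types delivered by the premises. Hence each new type is less precise than the old one, and the induction hypothesis applies to each premise. Only the starred premises constrain the predicates of the type they deliver. They end in \rn{CI-Sub}, so we may prescribe that type. For \rn{CI-Annot} and \rn{CI-Fix} we take the type required by the annotation in $M'$. For \rn{CI-If} and \rn{CI-Let} we keep $\tau$, so the branches agree and the bound variable does not escape.

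\emph{The base casts are accepted.} In \rn{Cast-Base}, the satisfiable formula $\Phi(\Gamma)\land\varphi\land\sigma(x)\land\tau(x)$ implies $\Phi(\Gamma')\land\varphi\land\sigma'(x)\land\tau'(x)$, which is therefore satisfiable. We choose the assertion $\psi'=\tau'(x)$, making the second premise trivial.

\emph{The formula holds.} It is defined, because the two outputs have the same form, related annotations, and identical variables as arguments and as tests. For \rn{Cast-Base} it amounts to
\[
  \forall x{:}\sigma.\ \psi\Rightarrow\tau'(x).
\]
This holds under $\G$: the old second premise leads from $\psi$ to $\tau(x)$, which implies $\tau'(x)$. For every other rule, $V$ is, up to trivial conjuncts, the conjunction of the formulas $V$ of the premises, each guarded by the binders and tests around the corresponding subterm. Together with $\G$, these guards entail the context of that premise, so the induction hypothesis gives the conjunct. For $C_2$ in \rn{Cast-Fun} the entailment is~\eqref{eq:self}. In all other cases, whatever the premise adds to $\Phi(\Gamma)\land\varphi$ is itself a guard. \qed
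\end{proof}

In the two theorems, translation refers to Figure~\ref{fig:source}, which includes (C2).

\begin{theorem}[Static gradual guarantee]\label{thm:static}
If $M_1\pr M_2$ and $\p M_1\leadsto N_1:\tau_1$ has an explicit derivation, then $\p M_2\leadsto N_2:\tau_2$ has an explicit derivation for some $N_2$ and $\tau_2$ with $\tau_1\pr\tau_2$ and $N_1\pr N_2$.
\end{theorem}
\begin{proof}
Take the empty context in Lemma~\ref{lem:replay}(b) and use Proposition~\ref{prop:vc}(a). \qed
\end{proof}

\begin{theorem}[Dynamic gradual guarantee]\label{thm:dynamic}
Suppose that Assumptions~\ref{as:type} and~\ref{as:prec} hold, that $M_1\pr M_2$, and that $\p M_1\leadsto N_1:\tau_1$ has an explicit derivation. Then there is an explicit derivation of some $\p M_2\leadsto N_2:\tau_2$ such that:
\begin{enumerate}
\item if $N_1\step^*v_1$, then $N_2\step^*v_2$ for some $v_2$ with $v_1\pr v_2$;
\item if $N_1\Uparrow$, then $N_2\Uparrow$;
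\item if $N_2\step^*v_2$, then $N_1\step^*v_1$ for some $v_1\pr v_2$, or $N_1\step^*\error$;
\item if $N_2\Uparrow$, then $N_1\Uparrow$ or $N_1\step^*\error$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $N_2$ from Theorem~\ref{thm:static}. Both $N_1$ and $N_2$ are safe by Theorem~\ref{thm:safe}. If $N_1\step^*\error$, then clauses 3 and 4 hold, and clauses 1 and 2 are vacuous by determinism.

Otherwise the run of $N_1$ consists of faithful steps, and it is infinite or ends in a value $v_1$. By Lemma~\ref{lem:lock}, $N_2$ follows it step for step. In the first case both terms diverge. In the second, $N_2$ reaches a term $v_2$ with $v_1\pr v_2$, which is a value because it has the same form as $v_1$. By determinism, all four clauses hold in either case. \qed
\end{proof}

\section{Discussions}
\label{sec:discussion}

This section explains why the corrections are needed. Nothing above depends on it.

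\subsubsection{Derivations That Are Not Explicit.}

Without (C1) both guarantees fail, whether or not (C2) is adopted. Let $\sigma=\{x:\Int\mid\psi\}$ and
\[
M_1=\lambda x{:}\sigma.\,(x:\{y:\Int\mid y=x\}),\qquad
M_2=\lambda x{:}\sigma.\,(x:\Int).
\]
Then $M_1\pr M_2$. The term $M_1$ translates to $\lambda x^\sigma.x$ with no cast, whereas every derivation for $M_2$ must cast $x$ to $\Int$.

If $\psi=\false$, that cast violates the first premise of \rn{Cast-Base}. So $M_2$ is untypable, and the static guarantee fails. If $\psi=\true$, every translation of $M_2$ evaluates to a function whose body is a \texttt{let}. Such a function is not related to $\lambda x^\sigma.x$, so the dynamic guarantee fails.

Restricting attention to integer results would not help. Assumptions~\ref{as:type} and~\ref{as:prec} admit a primitive $c:(\Int\to\Int)\to\Int$ that counts the occurrences of \texttt{let} in its argument. With $\psi=\true$, one translation of $\letin{g=M_1}c\,g$ returns $2$, while a translation of $\letin{g=M_2}c\,g$ cannot return less than $3$.

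Condition (C1) excludes little. Any derivation can be made explicit by inserting casts $\tau\lesssim\tau$, unless one of them meets an unsatisfiable context or an empty refinement.

\subsubsection{Annotations on Cast Arguments.}

In \cite[Figure 12]{hks}, the variable $y$ of \rn{Cast-Fun} is annotated with $\tau_1\sqcap\tau_3$, which says nothing about $x$. With that rule, the dynamic guarantee fails even for explicit derivations. Let $\rho=x{:}\Int\to\{r:\Int\mid r=0\}$ and
\[
M_1=((\lambda x{:}\{x:\Int\mid x=0\}.x):\rho),\qquad
M_2=((\lambda x{:}\Int.x):\rho).
\]
Translate $M_1$ with one function cast whose result check is $\assert{\true}$. This is allowed because $x=0\land r=x$ implies $r=0$. To yield a value of the same form, a translation of $M_2$ must also consist of one function cast around the bare identity. Its result check $\psi'$ mentions only $x$ and $r$, and satisfies $r=x\Rightarrow(\psi'\Leftrightarrow r=0)$. Precision of the two values requires
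\[
  \forall x,y,z,r.\ \ y=0\land z=x\land r=x\Rightarrow\psi',
\]
which is false at $y=0$ and $x=z=r=1$. The appendix of~\cite{hks} avoids the problem by rebinding $x$ in its precision lemmas and by using $\self$ in its typing lemma. We use $\self$ throughout.

\section{Related Work}

\subsubsection{Gradual Checking of Refinements and Shapes.}
The calculus, the theorems and the overall plan of the proof are due to Hattori, Kobayashi and Sato~\cite{hks}, whose proof is the only earlier one we know for this calculus. They build on hybrid type checking~\cite{kf10}. Lehmann and Tanter~\cite{lt17} prove a gradual guarantee for refinement types with unknown formulas and an evidence-based semantics. Suwa and Igarashi~\cite{si26} check shapes by assertions evaluated at compile time. Ma et al.~\cite{ma26} prove a static gradual guarantee for workflow graphs by observing that removing constraints preserves satisfiability. The same monotonicity underlies \cite[Lemma 3]{hks} and our Lemma~\ref{lem:replay}.

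\subsubsection{Proofs of the Gradual Guarantee.}
The simulation method comes from Siek et al.~\cite{siek15}, and Siek and Chen~\cite{sc21} develop it for a family of cast calculi. Recovering the converse clauses from one simulation and type safety is a familiar step in that line of work, and we do not claim it as new. New and Ahmed~\cite{na18} and Siek~\cite{siek24} use step-indexed logical relations, for calculi with a dynamic type. Here the two translated programs have the same form, which makes a more elementary argument possible.

\subsubsection{Verification Conditions.}
The clauses of $V$, including the guarded quantifier $\forall x{:}\sigma$, follow the constraints generated by refinement type checkers~\cite{cj17,jv21}. Weakest preconditions are also the basis of gradual program verification~\cite{bat18}. The operation $\self$ goes back to Ou et al.~\cite{ou04}. What we add is the observation that the precision relation of~\cite{hks} is itself such a constraint, together with the proof and the counterexamples above.

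\section{Conclusion and Future Work}

We proved the static and dynamic gradual guarantees for the calculus of~\cite{hks}, with corrections (C1) and (C2) and under its two assumptions on primitives. Once precision is read as a formula, the simulation needs only two facts about typing: programs do not get stuck, and their annotations are true at run time. We have not treated the polymorphic extension sketched in~\cite{hks} or the inference procedure of \textsc{GraTen}. The original theorems do not cover these either, and they are natural next steps.

\appendix

\section{Complete Proofs for Type Safety}
\label{sec:proofs}

Subtyping preserves the underlying simple type. A closed value of base type is therefore a constant, typed by \rn{CT-Con} followed by uses of \rn{CT-Sub}.

\begin{proof}[of Lemma~\ref{lem:struct}]
(a) By induction on the derivation. The provisos persist when both contexts receive the same binding or conjunct. Only \rn{CT-VF}, \rn{CT-VB} and \rn{Sub-Base} consult the context, and the provisos preserve their premises.

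(b) If $\sigma$ is a function type, $\sigma(v)$ is true by definition. Otherwise $v$ is a constant $k$, which satisfies $\ty(k)$. Each use of \rn{CT-Sub} in the empty context is a valid implication, so $k$ satisfies $\sigma$.

Now apply $[v/x]$ throughout the derivation of $J$. Each premise of \rn{Sub-Base} stays valid under instantiation, and its hypothesis $\sigma(v)$ can be dropped because it is true. A use of \rn{CT-VB} for $x$ becomes $k:\{y:B\mid y=k\}$, which is \rn{CT-Con}. A use of \rn{CT-VF} for $x$ is replaced by $\p v:\sigma$, moved to the current context by (a). All other rule instances are closed under substitution.

(c) By induction on $\tau$. At a base type the two predicates are equivalent given $x=y$. At a function type, apply \rn{Sub-Fun} to the induction hypotheses, noting that $x=y$ remains entailed in the extended context. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:typed}]
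By induction on the derivation. We use Lemma~\ref{lem:struct}(a) to pass to larger environments. We also use that $x$ has type $\Gamma(x)$, and that a term of type $\self(\tau,w)$ has type $\tau$. Both facts follow from \rn{Sub-Base} at base types and are immediate at function types.
\begin{itemize}
\item Case \rn{Cast-Base}. By the second premise, $\Gamma,x:\sigma;\varphi\land\psi\vDash\tau(x)$. In that context the type $\{y:B\mid y=x\}$ of $x$ is thus a subtype of $\self(\tau,x)$. Conclude by \rn{CT-Sub}, \rn{CT-Ass} and \rn{CT-Lam}.

\item Case \rn{Cast-Fun}. Under the binders $f$ and $x:\tau_3$, the induction hypothesis gives $C_1\,x:\self(\tau_1,x)$, which is the annotation of $y$. Hence $y:\tau_1$ and $f\,y:[y/x]\tau_2$. If $x$ has base type, then $y=x$ is entailed and Lemma~\ref{lem:struct}(c) gives $f\,y:\tau_2$. Otherwise $[y/x]\tau_2=\tau_2$ already. A cast has no free function variables, so by~\eqref{eq:self} and Lemma~\ref{lem:struct}(a) the typing of $C_2$ from the induction hypothesis holds under the binders $f,x,y,z$. Thus $C_2\,z:\tau_4$. Conclude by \rn{CT-Let} and \rn{CT-Lam}, twice each.

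\item Case \rn{CI-App}. We have $C\,x:\self(\sigma,x)$. With $y$ of that type, $N\,y:\tau$. As in the previous case, either $y=x$ is entailed or $y$ does not occur in $\tau$, so $N\,y:[x/y]\tau$. Conclude by \rn{CT-Let}.

\item Case \rn{CI-Sub}. We have $N:\sigma$ and, under $x:\sigma$, $C\,x:\tau$. Conclude by \rn{CT-Let}.
\end{itemize}
For \rn{CI-Annot} the claim is the induction hypothesis. Each remaining rule is matched by the rule for the same construct in Figure~\ref{fig:target}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:step}]
We first show that if $\p u:x{:}\sigma\to\tau$ and $\p v:\sigma$, then $u\,v$ takes a faithful step to a term of type $[v/x]\tau$. The proof is by induction on the derivation for $u$.
\begin{itemize}
\item Case \rn{CT-Con}. Use \rn{CT-App} and Assumption~\ref{as:type}.
\item Cases \rn{CT-Lam} and \rn{CT-Fix}. Lemma~\ref{lem:struct}(b) gives both $\sigma(v)$ and the type of the result. For \rn{CT-Fix}, apply it first to $f$ and then to $x$.
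\item Case \rn{CT-Sub}. Here $\p u:x{:}\sigma_0\to\tau_0$, with $\p\sigma<:\sigma_0$ and $x:\sigma;\true\p\tau_0<:\tau$. Then $\p v:\sigma_0$, so the induction hypothesis gives a faithful step to a term of type $[v/x]\tau_0$. This is a subtype of $[v/x]\tau$ by Lemma~\ref{lem:struct}(b).
\end{itemize}

We now use induction on the derivation of $\p N:\tau$, where $N$ is not a value.
\begin{itemize}
\item Case \rn{CT-Sub}. Use the induction hypothesis and reapply the rule.
\item Cases \rn{CT-App} and \rn{CT-Let}. If the subterm in evaluation position is not a value, apply the induction hypothesis to it. An error propagates to $N$, and after a faithful step we reapply the rule. If that subterm is a value, use the claim above for \rn{CT-App} and Lemma~\ref{lem:struct}(b) for \rn{CT-Let}.
\item Cases \rn{CT-If} and \rn{CT-Ass}. A false assertion steps to $\error$. Otherwise $N$ steps to a subterm that has type $\tau$ under a true closed predicate, and Lemma~\ref{lem:struct}(a) removes that predicate. \qed
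\end{itemize}
\end{proof}

\end{document}
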